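# Topology Verification Without Trusted Sensors in Generic 2-Connected Natural Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who changes the topology of a natural gas network can try to hide the change by rewriting the sensor data. We determine when the topology can still be verified if the attacker controls every sensor. The operator adds secret random offsets to the injections at $k$ nodes. The attacker knows the model, reads the exact pressures at the sensors, and may report anything. We use the steady-state Weymouth model with compressors and generic constants. The believed topology is 2-connected, the actual one is connected, and the background injections are constant but unknown to the operator. We prove an all-or-nothing law. If the actual network has $k$ node-disjoint paths from the secret nodes to the sensors that avoid the reference node, then the attacker can locally recover the secret and forge every reading. Otherwise, the attacker cannot compute even one non-reference pressure of the believed network, whichever pipelines were changed. In that case a residual test has exponentially decaying error probabilities, uniformly over adaptive reporting strategies. In particular, two secret offsets and one untrusted sensor suffice. The law fails for linear flow networks.

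**Index Terms:** Natural gas networks, topology verification, false data injection, physical watermarking, sensor placement.

## I. Introduction

The operator of a natural gas network bases control decisions on a record of which pipelines are in service. An intruder in the control system can switch pipelines so that this record becomes false. Sensor measurements can expose the change, but they travel through the same control system, and the intruder may replace them with the values the operator expects. This paper asks whether the topology can be verified when no measurement can be trusted.

Several publications treat topology verification and identification with honest sensors. In [1], Wang and Blum formulate verification for gas networks as a composite hypothesis test and relax the resulting likelihood ratio test. Their placements use at least as many sensors as there are non-reference nodes, and they leave manipulated measurements for future work. In [2], the authors learn radial flow networks, including gas networks, from nodal potentials. The authors of [3] verify radial electrical grids by deliberately perturbing injections. Joint attacks on topology and sensors are studied in [4] for electrical grids and in [5] for gas networks. Both papers prevent such attacks by protecting some sensors.

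The idea of authenticating data with a secret excitation is known as physical or dynamic watermarking [6], [7]. In those works the attacker replays old data or cannot separate the excitation from process noise. For structured linear systems, disjoint paths determine the generic rank of a transfer matrix [8], and this fact is applied to attack detection in [9]. The authors of [10] and [11] show that nonlinear flow networks lack the small equivalent circuits that linear networks have. We are not aware of a result that characterizes when the topology of a gas network can be verified with all sensors compromised.

We give such a characterization for 2-connected believed topologies with generic constants. The attacker has the exact model and noise-free readings, and there is no process noise to mask the secret. Clearly an attacker who recovers the secret can forge the data. Theorem 1 proves the converse: *an attacker who can forge one pressure can locally recover the entire secret*. This holds simultaneously for all connected alternative topologies and all constant background injections. It is a nonlinear effect, since in a linear network part of the secret can be enough to forge every reading. We then give a test with exponentially small error probabilities, and we reduce the security of a placement to maximum flow computations.

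### A. Notation and organization

The symbol $\odot$ denotes the entrywise product. For a graph $G$, we write $G-X$ for the deletion of nodes or pipelines and $G/X$ for the contraction of pipelines. A graph is 2-connected if it has at least three nodes and stays connected after any one node is deleted. Paths are simple and may consist of one node. Table I lists the main symbols.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $G,\ G'$ | Believed and actual topologies |
| $q,\ q'$ | Background injections in $G$ and $G'$ |
| $\mathcal K,\ k,\ s$ | Probe nodes, their number, and the secret offsets |
| $\mathcal M$ | Sensor nodes |
| $p_j(q,s)$ | Pressure at node $j$ in $G$ |
| $y(q',s)$ | Pressures at $\mathcal M$ in $G'$ |
| $r(G')$ | Linking number from $\mathcal K$ to $\mathcal M$ |

Sections II and III give the network model and the verification problem. Section IV states the main theorem and the test. Section V treats performance and placement, Section VI gives examples, and Section VII concludes. The main theorem is proved in the Appendix.

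## II. Natural Gas Network Model

We use the model of [1]. The nodes are $0,1,\dots,N$, and the reference node $0$ has a fixed pressure $p_0$. The finite set $\mathcal L$ of pipelines consists of fixed and changeable ones. A *topology* is a connected graph on all the nodes that consists of the fixed pipelines and some of the changeable ones.

Let $\pi_i=p_i^2$. A pipeline $l$ directed from $i$ to $j$ carries a flow $\phi_l$ satisfying
$$\alpha_l\pi_i-\pi_j=c_l\phi_l|\phi_l|,\tag{1}$$
where $c_l,\alpha_l>0$, and $\alpha_l=1$ if the pipeline has no compressor. Let $A$ be the pipeline-node incidence matrix without the column of node $0$. Let $B$ be the same matrix with the entry $+1$ of row $l$ replaced by $\alpha_l$. For an injection vector $a\in\mathbb R^N$, conservation of mass gives
$$A^T\phi=a.\tag{2}$$
A *steady state* is a solution of (1) and (2) with positive pressures. Its uniqueness is known [12]. We need the following standard variant.

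**Lemma 1.** *For $U\subseteq\{1,\dots,N\}$, the pressures in $U$ are determined by the injections in $U$ and the pressures at the outside neighbors of $U$.*

*Proof:* Take two solutions with the same data, and let $D\subseteq U$ be the set where the first has the larger pressure. Every pipeline leaving $D$ carries strictly more outflow in the first solution. If $D\ne\emptyset$, such a pipeline exists, which contradicts the equality of the total injections in $D$. The same holds with the solutions exchanged. ∎

By invariance of domain, the steady state is a continuous function of $a$ on an open set. It is semialgebraic, so its restriction to an open subset of an affine subspace is analytic on a dense open part of that subset [13]. The proof of Lemma 1 also applies to the linearized equations. Hence the steady state is analytic wherever no flow vanishes.

## III. Topology Verification

Let $\mathcal K,\mathcal M\subseteq\{1,\dots,N\}$ be the *probes* and the *sensors*, with $k=|\mathcal K|\ge1$. The two sets may overlap. At each time $t=1,\dots,T$, the operator adds an offset $s[t]\in\mathbb R^{\mathcal K}$ to the injections and lets the network settle. The offsets are independent and uniform on a closed box $S$ with nonempty interior. We extend $s$ by zero outside $\mathcal K$.

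Let $p_j(q,s)$ be the pressure at node $j$ of $G$ under the injections $q+s$. Let $y(q',s)$ be the vector of pressures at $\mathcal M$ in $G'$ under the injections $q'+s$. We make the following assumptions throughout.

**Assumption 1.** The believed topology $G$ is 2-connected.

**Assumption 2.** The constants $c_l$ and the ratios $\alpha_l$ of the compressors are known. Together they are algebraically independent over $\mathbb Q$.

**Assumption 3.** The background injections are constant in time. The operator need not know them.

Assumption 2 excludes only a set of measure zero. It does not restrict $p_0$, $q$ or $q'$, so the attacker may tune the injections to the constants.

Fix a sensor $j$, and let $\tilde p[t]$ be the value reported for it. The hypotheses are as follows.

- $H_0$: The topology is $G$, and $\tilde p[t]=p_j(q,s[t])+n[t]$ for some $q$. The errors $n[t]$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of the offsets.
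- $H_1$: The topology is some $G'\ne G$, with background injections $q'$. The report $\tilde p[t]$ is an arbitrary measurable function of $y(q',s[t])$, the earlier offsets $s[1],\dots,s[t-1]$, and independent randomness.

Thus the attacker knows everything except the current offset. The set $\mathcal M$ must account for all that the attacker can observe. A flow meter is covered by including the non-reference ends of its pipeline in $\mathcal M$. An injection meter at a non-reference node outside $\mathcal K$ reveals nothing new.

## IV. Forgeability of Sensor Measurements

**Definition 1 (Linking Number).** The number $r(G')$ is the largest number of node-disjoint paths from $\mathcal K$ to $\mathcal M$ in $G'-0$.

**Theorem 1 (All-or-Nothing Law).** *Let Assumptions 1–3 hold. Let $G'\ne G$ be any topology, and let $q,q'$ be arbitrary. Let $O$ be a nonempty open set of offsets for which both networks have steady states.*

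*(a) If $r(G')=k$, then every point of a dense open subset of $O$ has a neighborhood on which $y(q',\cdot)$ is one-to-one.*

*(b) If $r(G')<k$, then for every node $j\ne0$, on a dense open subset of $O$,*
$$\operatorname{rank}D_sy=r(G'),\qquad \operatorname{rank}\begin{bmatrix}D_sy\\ D_sp_j\end{bmatrix}=r(G')+1.\tag{3}$$
*In particular, no function $h$ satisfies $p_j(q,s)=h(y(q',s))$ on a nonempty open subset of $O$.*

*Proof:* See the Appendix. ∎

In case (a), suppose that $S$ lies in one of these neighborhoods. The attacker recovers $s[t]$, computes the believed pressures, and adds simulated noise. The data then have exactly their distribution under $H_0$, so no test has a detection probability above its false alarm probability. Part (a) is the nonlinear counterpart of the rank formula in [8]. The main content is part (b).

The idea of the proof is as follows. A forging relation between $p_j$ and $y$ is algebraic, so it persists for complex values of the constants. We move the constant of one changed pipeline to a *resonance*, where a flow can circulate with no injections. If the pipeline was added, the relation then forces $p_j$ to be invariant along a fixed direction in $s$. If it was removed, the relation reveals a certain linear combination of the offsets to the attacker. Both conclusions are ruled out by expanding around a short circuit.

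### A. A Topology Verification Algorithm

Let $\mathcal Q$ be a compact set containing the possible background injections. Choose a threshold $\tau>0$ and a partition of $S$ into boxes $S_1,\dots,S_\nu$ of diameter at most $d$. For $q\in\mathcal Q$, define the residuals $\varepsilon_q[t]=\tilde p[t]-p_j(q,s[t])$.

**Step 1:** Retain those $q\in\mathcal Q$ for which
$$\frac1T\sum_{t=1}^T\varepsilon_q[t]^2\le4\sigma^2.\tag{4}$$

**Step 2:** Decide $H_0$ if some retained $q$ satisfies
$$\frac1T\sum_{i=1}^{\nu}\Big|\sum_{t:\,s[t]\in S_i}\varepsilon_q[t]\Big|\le\tau.\tag{5}$$
Otherwise decide $H_1$.

Step 2 checks whether the residuals depend on the secret, in the manner of regression model checks [14]. It is needed because a small forging error can pass Step 1. Neither step searches over alternative topologies.

## V. Asymptotic Performance

Let $P_{fa}$ and $P_d$ be the probabilities of deciding $H_1$ under $H_0$ and $H_1$, respectively.

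**Theorem 2 (Exponential Error Bounds).** *Let Assumptions 1–3 hold, and let $\mathcal T$ be a set of topologies $G'\ne G$ with $r(G')<k$. Suppose that $G$ and all members of $\mathcal T$ have steady states throughout $\mathcal Q\times S$. For all sufficiently small $\tau$ and $d$, there are $C,\gamma>0$ such that*
$$P_{fa}\le e^{-T/2}+2^{\nu}e^{-T\tau^2/(2\sigma^2)},\qquad 1-P_d\le Ce^{-\gamma T}$$
*for all $T$, all $q,q'\in\mathcal Q$, all $G'\in\mathcal T$, and all reporting strategies allowed under $H_1$.*

*Proof:* Under $H_0$, use the true $q$. The Chernoff bound shows that (4) fails with probability at most $e^{-T/2}$. Given the offsets, the left side of (5) is a maximum of $2^\nu$ centered Gaussian variables of variance $\sigma^2/T$. This proves the first bound.

For the second, we construct functions of the secret that the attacker cannot correlate with. Fix $G'\in\mathcal T$. Call a pipeline *live* if it lies on a path from node $0$ to a probe. The other pipelines form pendant parts, each attached to the live subgraph at one node. Move each sensor in such a part to its attachment node, and discard it if that node is $0$. This preserves $r(G')$, and by Lemma 1 the old readings are functions of the new ones. We may therefore assume that $y$ involves only the live subgraph, with the injections of each pendant part added at its attachment node.

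Fix $(q^\circ,q'^\circ)\in\mathcal Q^2$. Choose an interior point $s^\circ$ of $S$ where $p_j(q^\circ,\cdot)$ is analytic, (3) holds, and no live flow of $G'$ vanishes. The last condition holds on a dense open set by Part C of the Appendix. Near $(q'^\circ,s^\circ)$ the map $y$ is analytic, and $D_sy$ has constant rank because (3) bounds that rank for every $q'$.

Hence there is a local analytic field $\xi(q',s)\in\ker D_sy$ with $\xi\cdot\nabla_sp_j>0$ at the base point. Let $\chi\ge0$ be a smooth bump function with small support around $s^\circ$, and put $\omega=\operatorname{div}_s(\chi\xi)$. Integration by parts gives $E[h(y)\omega]=0$ for every smooth $h$. Therefore
$$E[\omega(s)\mid y(q',s)]=0.\tag{6}$$
It also gives $E[p_j\omega]<0$ at $(q^\circ,q'^\circ)$, and this persists nearby by continuity.

By compactness and scaling, there are $\delta,\ell,J>0$ with the following property. For every $(G',q')$ there are at most $J$ functions $\omega$ that satisfy (6), are $\ell$-Lipschitz, and have $|\omega|\le1$. For every $q\in\mathcal Q$, one of them satisfies $|E[p_j(q,s)\omega(s)]|\ge\delta$. Take $\tau\le\delta/8$ and $d\le\delta/(16\sigma\ell)$.

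Apply Hoeffding's inequality [15] to a finite $\delta/8$-net of $\{p_j(q,\cdot):q\in\mathcal Q\}$ in the uniform norm. Outside an event of exponentially small probability, every sample mean of $p_j\omega$ is within $\delta/2$ of its expectation. Suppose that the test accepts $q$, and take the corresponding $\omega$. By (4) and (5), the sample mean of $\varepsilon_q\omega$ has absolute value at most $\tau+2\sigma\ell d\le\delta/4$. Thus, outside that event,
$$\Big|\sum_t\tilde p[t]\,\omega(s[t])\Big|\ge\frac{T\delta}4,\qquad\sum_t\tilde p[t]^2\le TV,\tag{7}$$
where $V=(2\sigma+\max_{\mathcal Q\times S}p_j)^2$.

Given the attacker's information at time $t$, the report is fixed and $\omega(s[t])$ is centered by (6). By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_t\tilde p[t]\,\omega(s[t])-\frac{\lambda^2}2\sum_t\tilde p[t]^2\Big)$$
is a supermartingale in $T$. Taking $\lambda=\pm\delta/(4V)$ bounds the probability of (7) by $2e^{-T\delta^2/(32V)}$. A union bound over the $J$ functions completes the proof. ∎

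Call a placement $(\mathcal K,\mathcal M)$ *secure* if $r(G')<k$ for every topology $G'\ne G$. Theorem 2 then covers all alternatives that have steady states on $\mathcal Q\times S$. For any other placement, Theorem 1(a) applies to some alternative. Let $G_{\rm all}$ be the topology containing every pipeline.

**Corollary 1 (Secure Placement).** *If $G\ne G_{\rm all}$, a placement is secure if and only if $r(G_{\rm all})<k$. If $G=G_{\rm all}$, it is secure if and only if $r(G-l)<k$ for every changeable pipeline $l$.*

*Proof:* Adding pipelines cannot decrease $r$, and the listed topologies are the maximal alternatives to $G$. ∎

Each linking number is one maximum flow computation with unit node capacities.

## VI. Examples

*1) One sensor.* Since $r(G')\le|\mathcal M|$, every placement with more probes than sensors is secure. Two probes and one sensor, placed anywhere, are secure even if all pipelines are changeable.

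*2) One unobserved node.* Suppose that the attacker reads the pressure at every node except one node $v\ne0$. Place probes at $v$ and at its non-reference neighbors in $G_{\rm all}$. These neighbors meet every path from $\mathcal K$ to $\mathcal M$ that avoids node $0$, so the placement is secure.

*3) Linear networks.* Suppose that node $1$ has only two pipelines, both fixed. They lead to nodes $0$ and $2$ and have constants $c_1$ and $c_2$. Take $\mathcal K=\{1,2\}$ and $\mathcal M=\{2,\dots,N\}$. By the previous example, this placement is secure for the gas network.

Now replace (1) by the linear law $\pi_i-\pi_j=c_l\phi_l$. Eliminating node $1$ shows that, in every topology, the readings depend on the secret only through
$$s_2+\frac{c_1}{c_1+c_2}\,s_1 .$$
The attacker obtains this number from $\pi_2$ and can hide *every* topology change. This is Thévenin's theorem, and it shows that Theorem 1(b) requires nonlinearity.

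*4) The assumptions cannot be dropped.* In the gas version of Example 3, suppose that node $1$ is the only neighbor of node $0$. All pressures at $\mathcal M$ are then functions of $p_2$, and for $q=q'$ this pressure is the same in every topology. Every change can be hidden, so Theorem 1(b) fails without Assumption 1. Exchanging two identical parallel pipelines shows that it fails without Assumption 2.

## VII. Conclusions and Discussion

For a generic 2-connected gas network with constant background injections, forging one pressure after a topology change requires enough information to recover all the secret offsets locally. A count of disjoint paths decides whether the attacker has that information. When sensors cannot be trusted, adding one can therefore destroy security, while leaving one node unobserved can secure the whole network.

The results have several limits. The constants in Theorem 2 come from compactness and depend on the network. We give no explicit bound on the required number of observations, which may be very large for a change with little hydraulic effect. We have not studied the complexity of the search over $q$ in the test. We also exclude transients and attackers who physically vary the network during the observations. A characterization for believed topologies with cut nodes remains open.

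## Appendix: The Proof of Theorem 1

### A. Algebraic preliminaries

Regard the entries of $s$ as indeterminates, and let $\mathbb F$ be the algebraic closure of $\mathbb C(s)$. For a tuple $u$ in $\mathbb F$, let $\operatorname{rk}(u)$ be the rank of $D_su$. This equals the transcendence degree of $u$ over any subfield $F\subseteq\mathbb C$ for which $u$ is algebraic over $F(s)$.

We take limits by means of *places*, that is, homomorphisms from valuation rings, extended by the value $\infty$. We use the following standard facts [16].

- **(P1)** A homomorphism from a subring of a field into an algebraically closed field extends to a place of the field.
- **(P2)** Finitely many elements, not all zero, can be divided by one of them so that all quotients have finite limits.
- **(P3)** If a place maps a subfield $F$ into $F_0\cup\{\infty\}$, and $u$ has a finite limit $\bar u$, then $\operatorname{trdeg}_{F_0}\bar u\le\operatorname{trdeg}_Fu$.

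Fact (P3) follows by applying (P2) to the coefficients of a polynomial relation.

A substitution of values for algebraically independent complex numbers extends by (P1) to a place of $\mathbb C$, and then to a place of $\mathbb F$ that fixes $s$. We call this a *specialization*. By (P3), it cannot increase $\operatorname{rk}$.

If $\theta$ is transcendental over an algebraically closed field $F$ of characteristic zero, then elements algebraic over $F(\theta)$ can be expanded in Puiseux series in $\theta$, or in $1/\theta$. The corresponding limit is a place, and derivatives can be taken termwise.

Below, graphs are connected and may have loops and parallel pipelines. We set $\pi_0=0$ and call the entries of $\pi$ potentials. Let $\rho(X)$ be the size of a largest forest in a set $X$ of pipelines. For the complement $X^c$ we have $\rho(X)+\rho(X^c)\ge N$, with equality exactly when $X$ is a union of blocks. Bridges and loops count as blocks.

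**Lemma 2 (Finite Limits).** *Suppose that the $\alpha_l$ are nonzero and the $c_l$ are algebraically independent over $\mathbb Q(\alpha)$. Alternatively, suppose that all $\alpha_l=1$, and that the $c_l$ vanish on a forest and are algebraically independent elsewhere. Then for $a=b=0$ the system*
$$A^T\phi=a,\qquad B\pi=c\odot\phi\odot\phi+b\tag{8}$$
*has only the zero solution. Moreover, if a place takes the coefficients of a system (8) to finite limits, with the limit of $(\alpha,c)$ of one of these types, then every solution has a finite limit.*

*Proof:* The second type reduces to the first by contracting the forest, since a circulation supported on a forest is zero. Let $a=b=0$, and let $X$ be the support of $\phi$. Circulations on $X$ form a space of dimension $|X|-\rho(X)$. Potentials with $B\pi=0$ off $X$ form a space of dimension at most $N-\rho(X^c)$. The sum is at most $|X|$.

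If $X\ne\emptyset$, rescale the solution to $(\lambda\phi,\lambda^2\pi)$ so that one flow equals $1$. Its transcendence degree over $\mathbb Q(\alpha)$ is then less than $|X|$. But it generates the $|X|$ independent numbers $c_l=(B\pi)_l/\phi_l^2$. Hence $\phi=0$, and so $\pi=0$.

For the last statement, apply (P2) to $1$, the $\phi_l$ and the $\sqrt{\pi_i}$, and call the divisor $\mu$. If the solution has no finite limit, then $1/\mu\to0$. The limit of $(\phi/\mu,\pi/\mu^2)$ is then a nonzero solution with $a=b=0$. ∎

A *network* now means a graph with algebraically independent complex constants $c_l$. A *state* with injection $a$ is a solution in $\mathbb F$ of
$$A^T\phi=a,\qquad A\pi=c\odot\phi\odot\phi.\tag{9}$$
We use two kinds of injection: a unit injection at one node, and the injection $s$. After a contraction, several probes may share a node, and their offsets are added.

A pipeline is *live* if it lies on a path from the reference node to a node with nonzero injection. Otherwise it is *dead*. The live pipelines form a union of blocks, and the dead ones form pendant parts.

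**Lemma 3 (Generic States).** *Every such state has the following properties.*

1. *It is algebraic over $\mathbb Q(c,a)$, and its flow vanishes exactly on the dead pipelines.*
2. *Distinct nodes of the live subgraph have distinct potentials.*
3. *The conductances $g_l=1/(2c_l\phi_l)$ of the live pipelines are algebraically independent. Hence the reduced Laplacian $\Lambda(g)=A^T\operatorname{diag}(g)A$ of the live subgraph is invertible.*
4. *For the injection $s$, the derivative of the live potentials with respect to the injections is $\Lambda(g)^{-1}$, and $\operatorname{rk}(\pi_{\mathcal M})$ is at least the linking number.*

*Proof:* Let $X$ be the support of $\phi$. The state lies in the affine space defined by $A^T\phi=a$ and by $\phi_l=(A\pi)_l=0$ for $l\notin X$. This space has dimension
$$|X|-\rho(X)+N-\rho(X^c)\le|X|.$$
The state generates the $|X|$ constants $c_l$, $l\in X$, which are independent over $\mathbb Q(a)$. So equality holds, $X$ is a union of blocks, and the state is a generic point of the space over $\mathbb Q(a)$. It is also algebraic over $\mathbb Q(c,a)$.

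A live block must carry flow, because a nonempty sum of the nonzero injections is nonzero. On a dead block the flow is a circulation, so it vanishes by Lemma 2. This proves property 1, and genericity gives property 2.

Next, solve the linear network $A^T\phi=a$, $(A\pi)_l=R_l\phi_l$ on the live subgraph, with the $R_l$ independent over $\mathbb Q(a)$. The same count shows that all its flows are nonzero. Thus the map $(\phi,\pi)\mapsto((A\pi)_l/\phi_l)_{l\in X}$ on our affine space is dominant. Its value at a generic point has independent entries, which proves property 3.

Differentiating (9) gives the formula in property 4. A sensor in a dead part has the potential of its attachment node, so we may truncate a maximum family of disjoint paths to the live subgraph. Let the conductances tend to infinity on these paths and equal $1$ elsewhere. The submatrix of $\Lambda^{-1}$ from their starts to their ends tends to a principal submatrix of the inverse Laplacian of the contracted graph. That matrix is positive definite. The corresponding minor is therefore a nonzero rational function of $g$, and property 3 completes the proof. ∎

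If all pipelines are live, property 3 shows that the Jacobian of (9) is invertible. The formal implicit function theorem then gives the following fact.

- **(P4)** Suppose that perturbations tending to zero are added to the right sides of (9), and that a solution tends to a state in which all pipelines are live. Then the solution is a power series in the perturbations. Its coefficients lie in the field generated by $c$ and the limit state.

### B. Four lemmas

**Lemma 4 (Resonance).** *Take a state with injection $s$ of a 2-connected network, and a pipeline $e$ of that network. Let $F_e$ be the algebraic closure of the field generated over $\mathbb Q$ by $s$ and all $c_l$ with $l\in\mathcal L\setminus\{e\}$. Then $\theta=\phi_e$ is transcendental over $F_e$. In an expansion in $1/\theta$,*
$$\phi=\theta x+O(1),\qquad\pi=\theta^2\eta+O(\theta),\qquad c_e=c_e^*-\frac{2\,\eta\cdot s}{\theta}+O(\theta^{-2}).\tag{10}$$
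*Here $x$ is a circulation with $x_e=1$, and $c_e^*=(A\eta)_e$. Off $e$, the pair $(x,\eta)$ is a state with a unit flow between the ends of $e$. It is algebraic over the constants other than $c_e$, and $\eta_j\ne0$ for every $j\ne0$.*

*Proof:* Deleting $e$ leaves a solution of (9) in which the injections at the ends of $e$ are changed by $\pm\theta$. By Lemma 3, $\theta\ne0$. If $\theta\in F_e$, a place that fixes $F_e$ and sends $c_e$ to infinity leaves $\pi$ finite by Lemma 2. This contradicts $c_e=(A\pi)_e/\theta^2$. So $\theta$ is transcendental, and $c_e$ and the state are algebraic over $F_e(\theta)$.

By Lemma 2, $(\phi/\theta,\pi/\theta^2)$ has a limit $(x,\eta)$ as $\theta\to\infty$. Off $e$, this limit is a unit state once an end of $e$ is taken as the reference. All its pipelines are live, since each shares a cycle with $e$. Lemma 3 and (P4) give the claims about $(x,\eta)$ and the first two expansions.

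Write $\phi=\theta x+\beta$, so that $\beta=O(1)$ and $A^T\beta=s$. Let $c^*$ be $c$ with $c_e$ replaced by $c_e^*$. Then $A\eta=c^*\odot x\odot x$, and
$$0=x\cdot A\pi=(c_e-c_e^*)\theta^2+\sum_lc_l^*x_l(\theta x_l+\beta_l)^2=(c_e-c_e^*)\theta^2+2\theta\,\eta\cdot s+O(1).$$
This is the third expansion. ∎

**Lemma 5 (No Fixed Invariant Direction).** *Take a state with injection $s$ of a loopless network that is 2-connected or has two nodes, with the probes at distinct nodes. For every $j\ne0$, the functions $\partial\pi_j/\partial s_i$, $i\in\mathcal K$, are linearly independent over $\mathbb C$.*

*Proof:* If $k=1$, Lemma 3 shows that $\pi_j$ is a nonzero constant times $s^2$. This covers two-node networks. Let $k\ge2$, and use induction on $N$.

By the $st$-numbering theorem [17], the nodes of a 2-connected graph can be ordered from $0$ to $j$ so that every other node has an earlier and a later neighbor. Let $v$ be the second node. Then $v\ne j$ is adjacent to $0$, and deleting both $0$ and $v$ leaves a connected graph. Form $G^\circ$ by identifying $v$ with $0$ and discarding the pipelines between them. It is 2-connected or has two nodes. Its probe set $\mathcal K\setminus\{v\}$ is nonempty, so all its pipelines are live. Let $\bar s$ be the offsets at these probes.

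Orient the discarded pipelines toward $0$, changing the signs of their constants if necessary. Their total flow $\theta$ satisfies $\pi_v=C\theta^2$, where $C=(\sum_lc_l^{-1/2})^{-2}$ for suitable square roots. Replace them by one pipeline with the constant $C$, which is independent of the remaining constants, and expand in $C$.

By Lemma 2 the state has a finite limit, so $\pi_v\to0$. The other pipelines satisfy the equations of $G^\circ$, perturbed by terms $\pm\pi_v$. By (P4),
$$\pi_j=Y_0(\bar s)+Y_1(\bar s)\,C\,\big(s_v+b_0(\bar s)\big)^2+O(C^2),$$
where $s_v=0$ if $v\notin\mathcal K$.

Here $Y_0$ is the potential at $j$ in a state of $G^\circ$. The coefficient $Y_1$ is the potential at $j$ in the linearized network when nodes $v$ and $0$ are held at $1$ and $0$. It is positive for positive conductances, because a path joins $j$ to $v$ and avoids $0$. By Lemma 3, $Y_1\ne0$.

The derivatives of $\pi_j$ with $i\ne v$ tend to those of $Y_0$, which are independent by induction. If $v\in\mathcal K$, then $C^{-1}\partial\pi_j/\partial s_v$ tends to $2Y_1(s_v+b_0)$. This is the only limit that depends on $s_v$, so all the limits are independent.

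Linear independence of analytic functions is equivalent to the nonvanishing of some determinant of their partial derivatives. A determinant with a nonzero limit is nonzero, so the original functions are independent. ∎

**Lemma 6 (Linear Forms of the Secret).** *Take a state with injection $s$ of a network $\Gamma$. Let a pipeline $f$ join two distinct non-reference nodes that carry probes $z$ and $w$. If $\eta\in\mathbb C^{\mathcal K}$ and $\eta_z\ne\eta_w$, then*
$$\operatorname{rk}(\pi_{\mathcal M},\,\eta\cdot s)\ge r(\Gamma/f)+1.$$

*Proof:* Denote the two nodes by $z$ and $w$ as well. The pipeline $f$ is live. Delete the dead parts of $\Gamma$ and move their sensors to the attachment nodes. This preserves the readings and $r(\Gamma/f)$.

Let $H$ consist of $f$ and the pipelines that are dead in $\Gamma/f$. It meets the rest of $\Gamma$ only at $z$ and $w$, and its other nodes include neither a probe nor node $0$. Let $\theta$ be its total flow from $z$ to $w$. By Lemma 2, $\theta\ne0$. After scaling by $\theta$ and $\theta^2$, the state on $H$ is a unit state with reference $w$. By Lemma 3, its entries are complex constants. Thus
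$$\pi_v=\pi_w+C_v\theta^2,\qquad C_v\in\mathbb C,\quad\text{for every node }v\text{ of }H.\tag{11}$$

Let $\bar s$ consist of $s_z+s_w$ and the other offsets. The derivation $\partial/\partial s_z-\partial/\partial s_w$ annihilates everything algebraic over $\mathbb C(\bar s)$. Applied to $\pi_z-\pi_w$, it gives the effective resistance between $z$ and $w$ in the linearized network, which is nonzero by Lemma 3. Hence $\theta$ is transcendental over $\mathbb C(\bar s)$. We may use $(\bar s,\theta)$ as coordinates and expand in $\theta$.

Outside $H$, the state satisfies the equations of the live subgraph of $\Gamma/f$, perturbed by terms $\pm C_z\theta^2$. By Lemma 2 and (P4), it is a power series in $\theta^2$. By (11), so is $\pi_{\mathcal M}$. The constant term of $\pi_{\mathcal M}$ is the reading of a state of $\Gamma/f$, whose derivative in $\bar s$ has rank at least $r(\Gamma/f)$.

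Conservation at $z$ shows that $s_z-\theta$ is also a power series in $\theta^2$. At $\theta=0$ we therefore have
$$\partial_\theta\pi_{\mathcal M}=0,\qquad\partial_\theta(\eta\cdot s)=\eta_z-\eta_w\ne0.$$
The Jacobian at $\theta=0$ is block triangular and has rank at least $r(\Gamma/f)+1$. ∎

**Lemma 7 (Choice of a Short Circuit).** *Suppose that $G$ is 2-connected, $G\not\subseteq G'$, $r=r(G')<k$, and every probe can reach a sensor in $G'-0$. Then there are a path $\Pi$ in $G'-0$ between distinct probes $z,w$, a pipeline $f\in\Pi$, and a pipeline $e\in G\setminus G'$ such that:*

1. *$r(G'/\Pi)\ge r$.*
2. *In $\bar G=G/((\Pi-f)\cap G)$, a path through $e$ joins the images of $z$ and $w$.*

*Proof:* Choose $r$ disjoint paths from $\mathcal K$ to $\mathcal M$ in $G'-0$ that use as few pipelines outside $G$ as possible. After trimming, each contains only one probe, at its start. Some probe $z$ lies on none of them. Let $R$ be its component in $(G\cap G')-0$.

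By maximality, a path from $z$ to a sensor in $G'-0$ meets the chosen paths. Take a path in $G'-0$ from $z$ to its first node $v$ on one of them, and take it inside $R$ if possible. Let $w$ be the start of the path that is met. Continue from $v$ back to $w$, and call the result $\Pi$. It avoids the other $r-1$ paths, so property 1 holds.

Suppose first that the path from $z$ to $v$ lies in $R$. The segment from $w$ to $v$ then lies in $G$, since otherwise replacing it by the path from $z$ would contradict minimality. Hence $\Pi\subseteq G$. Take any $e\in G\setminus G'$. By Menger's theorem, $e$ lies on a path of $G$ that meets $\Pi$ exactly in its two distinct ends. Any $f\in\Pi$ between these ends gives property 2.

Otherwise, $R$ misses all the chosen paths, so $w\notin R$. Take a path from $z$ to $w$ in $G-0$, and let $e$ be the pipeline by which it last leaves $R$. Then $e\notin G'$. One end of $e$ is joined to $z$ inside $R$, and the other is joined to $w$ outside $R$. No pipeline of $\Pi\cap G$ joins $R$ to its complement. Thus property 2 holds for any $f\in\Pi$. ∎

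### C. Removal of the background injections and compressors

Put $r=r(G')$. By Menger's theorem, some $r$ nodes meet all paths from $\mathcal K$ to $\mathcal M$ in $G'-0$. By Lemma 1, $y$ is a semialgebraic function of their pressures. Thus $D_sy$ has rank at most $r$ wherever $y$ is analytic.

Every nonempty open subset of $O$ contains a box on which both steady states are analytic and no flow changes sign. Fix such a box. On it, both states are algebraic functions, which we embed together in $\mathbb F$. Each satisfies (8), with constants $\pm c_l$ and with $b$ proportional to $p_0^2$. The signs may differ between the networks. They do not affect algebraic independence, and we suppress them.

Choose $\lambda\in\mathbb C$ transcendental over $\mathbb Q(c,\alpha,q,q',p_0)$. Substitute $\lambda s$ for $s$, divide the flows by $\lambda$, and divide the potentials by $\lambda^2$. This preserves $\operatorname{rk}$ and replaces $q,q',p_0$ by $q/\lambda,q'/\lambda,p_0/\lambda$.

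Now specialize $1/\lambda$ to $0$, fixing $\mathbb Q(c,\alpha,q,q',p_0)$. Then specialize the compressor ratios to $1$, fixing $c$. By Lemma 2, all limits are finite. We obtain states $(\phi,\pi)$ of $G$ and $(\phi',\pi')$ of $G'$, both with injection $s$ in the sense of (9).

By Lemma 3, $\operatorname{rk}(\pi'_{\mathcal M})\ge r$. Specialization cannot increase rank, so
$$\operatorname{rk}(y)=\operatorname{rk}(\pi'_{\mathcal M})=r.$$
This proves part (a) and the first equality in (3). The live flows have nonzero limits, so none of them vanishes identically on the box. This is the fact used in Theorem 2.

It remains to exclude $\operatorname{rk}(y,p_j)=r$. If this equality holds, then specialization gives
$$\operatorname{rk}(\pi'_{\mathcal M},\pi_j)=\operatorname{rk}(\pi'_{\mathcal M})=r<k.\tag{12}$$
So $\pi_j$ is algebraic over $\mathbb Q(c,\pi'_{\mathcal M})$, and $\nabla_s\pi_j$ annihilates $\ker D_s\pi'_{\mathcal M}$.

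If a probe $z$ cannot reach a sensor in $G'-0$, then $\partial\pi'_{\mathcal M}/\partial s_z=0$ by Lemma 3. This gives $\partial\pi_j/\partial s_z=0$, contrary to Lemma 5. We may therefore assume that every probe can reach a sensor. Two cases remain.

### D. Pipelines have only been added

Suppose that $G\subsetneq G'$, and take $e\in G'\setminus G$. The graph $G'$ is 2-connected, so all its pipelines are live. Let $g$ and $\Lambda$ be its conductances and reduced Laplacian. The kernel of $D_s\pi'_{\mathcal M}$ consists of the vectors $\xi=\Lambda\psi$ that are supported on $\mathcal K$ and have $\psi_{\mathcal M}=0$.

Since $r<k$, the submatrix of $\Lambda$ with rows outside $\mathcal K$ and columns outside $\mathcal M$ has a nonzero kernel. Cramer's rule gives a kernel vector $\psi(g)$, which we extend by zero on $\mathcal M$. Its entries are homogeneous integer polynomials in $g$ of a common degree less than $N$. Put $\xi(g)=\Lambda(g)\psi(g)$. By (12),
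$$\nabla_s\pi_j\cdot\xi(g)=0.\tag{13}$$

Apply Lemma 4 to $G'$ and $e$. Then $\theta g$ tends to the constant vector $g^*$ with $g_l^*=1/(2c_l^*x_l)$, and
$$\Lambda(g^*)\eta=\tfrac12A^Tx=0.$$
By Lemma 3, the $g_l^*$ with $l\ne e$ are algebraically independent. Thus $\Lambda(g^*)$ differs from an invertible matrix by a term of rank one, and its kernel is spanned by $\eta$.

The determinant of $\Lambda$ is the spanning tree polynomial of $G'$. It is homogeneous of degree $N$ and has degree one in each variable. A factorization would split the pipelines into two classes, with every spanning tree having the same number in each class. This is impossible, because any two pipelines share a cycle and can be exchanged in some spanning tree.

Hence $\det\Lambda$ is irreducible. Since all but one of the entries of $g^*$ are independent, it generates the ideal of rational polynomials that vanish at $g^*$. Comparing degrees gives $\psi(g^*)\ne0$.

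The vector $\psi(g^*)$ vanishes at a sensor and $\eta$ does not, so $\xi(g^*)\ne0$. Since $e\notin G$, the entries of $\nabla_s\pi_j$ lie in $F_e$. Replacing $g$ by $\theta g$ in (13) and letting $\theta\to\infty$ gives
$$\nabla_s\pi_j\cdot\xi(g^*)=0.$$
This contradicts Lemma 5.

### E. Some pipeline has been removed

Suppose that $G\not\subseteq G'$, and choose $\Pi,z,w,f,e$ by Lemma 7. Apply Lemma 4 to $G$ and $e$. Let $F$ be the algebraic closure of the field generated over $\mathbb Q$ by $\pi'_{\mathcal M}$ and the constants other than $c_e$. Since $e\notin G'$, we have $F\subseteq F_e$. Also, $c_e^*$ and the entries of $\eta$ lie in $F$.

By (12), the element $(c_e-c_e^*)^2\pi_j$ is algebraic over $F(c_e)$. The limit $\theta\to\infty$ acts on $F(c_e)$ as evaluation at $c_e^*$, and (10) gives
$$(c_e-c_e^*)^2\pi_j\longrightarrow4\eta_j(\eta\cdot s)^2.$$
By (P3), this limit lies in $F$. Since $\eta_j\ne0$, we obtain $\eta\cdot s\in F$, and so
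$$\operatorname{rk}(\pi'_{\mathcal M},\eta\cdot s)=r.\tag{14}$$

Specialize the constants on $\Pi-f$ to zero, fixing all the others. By Lemma 2, the state of $G'$ tends to a state of $\Gamma=G'/(\Pi-f)$, with potentials $\bar\pi'$. Likewise, $(x,\eta)$ tends to a state of $\bar G-e$ with a unit flow between the ends of $e$, with potentials $\bar\eta$.

The live pipelines of the latter state are the other pipelines in the block of $e$ in $\bar G$. By property 2 of Lemma 7, a path from $z$ to $w$ enters and leaves this block at distinct nodes. These nodes have distinct potentials by Lemma 3. Outside the block, the path uses only dead pipelines, along which the potential is constant. Hence $\bar\eta_z\ne\bar\eta_w$.

Lemma 6 and property 1 of Lemma 7 now give
$$\operatorname{rk}(\bar\pi'_{\mathcal M},\bar\eta\cdot s)\ge r(G'/\Pi)+1\ge r+1.$$
This contradicts (14), because specialization cannot increase rank.

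Thus (12) is impossible, and (3) holds on a dense open subset of $O$. Near each point of this subset, the level set of $y$ is a manifold along which $p_j$ is not constant. So $p_j$ is not a function of $y$ on any nonempty open set. ∎
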